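\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\gt}{\gamma_{\mathrm{test}}}
\newcommand{\gs}{\gamma_{\mathrm{sd}}}

\begin{document}

\title{Sharp Entropy Exponents for Testing a Flat Dose Response and Estimating Its Variance over Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of a causal dose response function measures the size of an exposure's effect, and it vanishes exactly when the function is flat. Optimal rates for estimating this variance and for testing flatness are known for particular smoothness classes. We study both problems over an arbitrary bounded convex class, with the variance taken under a known reference distribution of doses. We assume bounded outcomes, positivity, a bounded exposure density, and a doubly robust bias no larger in $L_2$ than the rate being claimed. If the class has metric entropy $O(\varepsilon^{-p})$ with $p<2$, then the standard deviation can be estimated, and flatness tested, at the rate $n^{-(4-p)/8}\log n$. This is polynomially faster than the entropy rate $n^{-1/(2+p)}$ for estimating the function itself. For centered symmetric convex classes in a randomized trial with binary outcomes, we then determine, for every $p>0$, exactly which pairs of rate exponents the two problems can have. The exponent $(4-p)/8$ cannot be improved in general, and no such class with entropy exponent $p$ has a better testing exponent than a Sobolev ball. Estimating the standard deviation can be polynomially harder than testing whether it is zero. The upper bound rests on a geometric lemma showing that, after a subspace of controlled dimension is removed, the entropy of a convex set decays quadratically, up to logarithmic factors.
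\end{abstract}

\section{Introduction}

An investigator who studies a continuous exposure usually wants to know whether it affects the outcome, how large the effect is, and what shape the effect takes. All three questions concern the causal dose response function, which gives the mean counterfactual outcome at each dose. The first asks whether this function is flat, the second can be answered by its variance, and the third requires an estimate of the whole function. One expects the first two questions to need less data than the third. Our aim is to find out how much less, when the function is known only to lie in a given convex class.

Doubly robust estimation of the dose response function was developed by \citet{kennedy2017}, and tests of flatness by \citet{westling2022} and \citet{doss2024}. \citet{hudson2023}, building on \citet{hudson2021}, proposed to test flatness by estimating the variance. Their statistic is a supremum of estimated linear contrasts over a class chosen by the user, such as a ball in a reproducing kernel Hilbert space or a set of monotone functions. They derive its null distribution, and they identify the choice of class as a main difficulty. Their theory leaves open how small an effect can be detected over a given class, how accurately the variance can be estimated, and whether anything is lost by testing through the variance.

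For estimating a whole function there is a general theory. The minimax rate is governed by metric entropy, and it equals $n^{-1/(2+p)}$ when the entropy at scale $\varepsilon$ has order $\varepsilon^{-p}$ \citep{birge1983, yang1999}. Testing and the estimation of quadratic functionals have instead been treated one family of classes at a time. For Sobolev balls and related quadratically convex bodies, quadratic statistics are optimal \citep{bickel1988, donoho1990, ingster1993, laurent1996}, and a Sobolev ball with entropy exponent $p$ can be tested at the rate $n^{-2/(4+p)}$. For Besov balls that contain spatially inhomogeneous functions, the rates are slower, and a quadratic statistic on low frequencies must be combined with thresholding on high frequencies \citep{lepski1999, cai2005}. \citet{jia2025} bound the sample complexity of testing from below in terms of that of estimation, for convex sets that are invariant under sign changes of the coordinates. These arguments rely on a basis adapted to the class. For a general convex class, the best upper bound in terms of entropy that we know of comes from estimating the whole function.

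In this paper, we show that convexity alone gives a polynomial improvement on that bound whenever $p<2$, and we find the exact size of the improvement. Up to logarithms, a bounded convex class is no harder for testing or variance estimation than a linear model whose dimension is the entropy of the class at scale $n^{-1/2}$. We prove this in finite samples for observational data, under boundedness, positivity and a condition on the nuisance estimators. For centered symmetric convex classes in a randomized trial, we also prove converses, which describe all the exponents that the two problems can jointly have.

Section 2 defines the problem and summarizes the results. Section 3 states the upper bounds, and Section 4 constructs the estimator. Section 5 gives the converses. Section 6 treats some common classes, and Section 7 discusses limitations. Proofs are in the Appendix.

\section{Overview}

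\subsection{Identification of the Dose Response Function and Its Variance}

We observe $n\ge3$ independent copies of $O=(W,A,Y)$, where $W$ is a vector of covariates, the exposure $A$ takes values in a Borel set $\mathcal A\subset\mathbb R^k$, and $|Y|\le1$. Fix a known probability measure $\lambda$ on $\mathcal A$, and write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L_2(\lambda)$. Let $Y(a)$ be the counterfactual outcome at dose $a$, let $Q_0(w,a)=E[Y\mid W=w,A=a]$, and let $g_0(a|w)$ be the conditional density of $A$ with respect to $\lambda$. We assume the following.
\begin{itemize}
\item[] \textbf{Assumption A1 (Consistency).} $Y=Y(A)$.
\item[] \textbf{Assumption A2 (No unmeasured confounding).} $E[Y(a)\mid W]=Q_0(W,a)$ for every $a$.
\item[] \textbf{Assumption A3 (Positivity and bounded exposure density).} For all $a$ and $w$, we have $g_0(a|w)\ge g_{\min}>0$ and $E[g_0(a|W)]\le g_{\max}<\infty$.
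\end{itemize}
The dose response function is then $\theta_0(a):=E[Y(a)]=E[Q_0(W,a)]$.

For any function $\theta$, put $\bar\theta=\theta-\int\theta\,d\lambda$. Given a candidate $\theta^*:\mathcal A\to[-1,1]$, our target is
\[
\Psi_0:=\|\bar\theta_0-\bar\theta^*\|.
\]
When $\theta^*=0$, the number $\Psi_0^2$ is the variance of the dose response function under $\lambda$, and $\Psi_0=0$ is the flat null. \citet{hudson2023} take the variance under the marginal law of $A$. The two variances agree when that law is known and used as $\lambda$. In general, their ratio is bounded above and below under Assumption A3, so they lead to the same testing rates. Our estimation results concern the variance under $\lambda$.

\subsection{Summary of Results}

Let $\Theta$ be a nonempty convex class of functions from $\mathcal A$ to $[-1,1]$, and let $\bar\Theta=\{\bar\theta:\theta\in\Theta\}$. For a subset $K$ of a Hilbert space, let $N(K,\varepsilon)$ be the least number of closed balls of radius $\varepsilon$, with arbitrary centers, that cover $K$. Put $H(\varepsilon)=\max\{1,\log N(\bar\Theta,\varepsilon)\}$. The classical bound on the squared error for estimating $\bar\theta_0$ is $\inf_\varepsilon\{\varepsilon^2+H(\varepsilon)/n\}$. We show that, for testing and for estimating $\Psi_0$, it can be replaced by
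\begin{equation}\label{delta}
\Delta_n(\Theta):=(\log n)^2\inf_{n^{-1/2}\le\varepsilon\le1}\left\{\varepsilon^2+\varepsilon\sqrt{\frac{H(\varepsilon)}{n}}\right\}.
\end{equation}
Taking $\varepsilon=n^{-1/2}$ gives $\Delta_n\le2(\log n)^2\sqrt{H(n^{-1/2})}/n$. For comparison, the squared testing rate in a linear model of dimension $D$ is $\sqrt D/n$.

Define
\[
\gamma_-(p)=\begin{cases}(4-p)/8,&0<p\le2,\\ 1/(2+p),&p\ge2,\end{cases}
\qquad\qquad \gamma_+(p)=\frac{2}{4+p}.
\]
If $H(\varepsilon)=O(\varepsilon^{-p})$, then the choices $\varepsilon=n^{-1/2}$ for $p\le2$ and $\varepsilon=n^{-1/(2+p)}$ for $p\ge2$ give
\begin{equation}\label{poly}
\Delta_n^{1/2}=O\big(n^{-\gamma_-(p)}\log n\big).
\end{equation}
Note that $\gamma_-(p)>1/(2+p)$ for every $p\in(0,2)$. In the setting of Section 5, the exponents $\gt$ and $\gs$ for testing and for estimating the standard deviation satisfy
\[
\gamma_-(p)\le\gs\le\gt\le\gamma_+(p),
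\]
and every pair allowed by these inequalities occurs.

Both endpoints are familiar from the white noise model. The exponent $\gamma_+(p)$ is that of \citet{ingster1993} for smoothness $1/p$ measured in $L_2$. The expression $(4-p)/8$ is that of \citet{lepski1999} for the same smoothness measured in $L_1$. These two classical exponents are therefore extremal.

Throughout, $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise.

\section{Inferential Procedure}

\subsection{Estimation of Linear Contrasts}

Our procedure uses the data only through one-step estimators of linear contrasts of $\theta_0$. Given estimators $Q_n$ and $g_n$ of $Q_0$ and $g_0$, define
\begin{align*}
\phi(O;h)&=\frac{h(A)\{Y-Q_n(W,A)\}}{g_n(A|W)}+\int Q_n(W,a)h(a)\,d\lambda(a),\\
b_n(a)&=E\left[\left\{\frac{g_0(a|W)}{g_n(a|W)}-1\right\}\{Q_0(W,a)-Q_n(W,a)\}\right].
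\end{align*}
\begin{itemize}
\item[] \textbf{Assumption B1.} The functions $Q_n$ and $g_n$ are computed from a separate sample, on which we condition, and they satisfy $|Q_n|\le1$ and $g_n\ge g_{\min}$.
\item[] \textbf{Assumption B2.} $\|b_n\|\le\beta_n$.
\end{itemize}
No Donsker condition is placed on the nuisance estimators. By the Cauchy--Schwarz inequality, $\|b_n\|$ is at most $g_{\min}^{-1}$ times the product of their $L_4(P_W\times\lambda)$ errors, where $P_W$ is the law of $W$. When $g_0$ is known, we may take $\beta_n=0$. The following lemma records a standard calculation.

\begin{lemma}\label{lem-linear}
Under Assumptions A1--A3 and B1, for every $h\in L_2(\lambda)$,
\[
E[\phi(O;h)]=\ip{\theta_0+b_n}{h},\qquad \Var\{\phi(O;h)\}\le v^2\|h\|^2,
\]
where $v=1+2g_{\max}^{1/2}/g_{\min}$.
\end{lemma}

\subsection{Decomposition of a Convex Class}

On a subspace of dimension $D$, a squared norm can be estimated with a second-order error of $\sqrt D/n$, although estimating the vector itself costs $D/n$. To use this gain, we need a subspace of moderate dimension off which the class is easy to estimate. We cannot ask that the class lie close to the subspace, since many convex classes are poorly approximated by linear spaces. The next lemma provides a subspace off which the class has small entropy.

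\begin{lemma}\label{lem-geometry}
There is a universal constant $C_0\ge1$ with the following property. Let $K$ be a convex subset of the unit ball of a Hilbert space. Suppose that $\log N(K,\varepsilon)\le M$ for some $\varepsilon\in(0,1]$ and $M\ge1$, and put $L=\log(e/\varepsilon)$. Then there is a subspace $\mathcal E$ with $\dim\mathcal E\le C_0ML$ such that the orthogonal projection $\Pi^\perp$ onto $\mathcal E^\perp$ satisfies
\[
\log N(\Pi^\perp K,\delta)\le C_0L^4M\,\frac{\varepsilon^2}{\delta^2}\qquad\text{for all }\delta\ge C_0L\varepsilon.
\]
\end{lemma}

The lemma can be read as a converse to Maurey's empirical method \citep{pisier1981}. That method shows that passing to a convex hull makes entropy grow at most quadratically as the scale shrinks. Lemma \ref{lem-geometry} says that any entropy which cannot be removed by a projection must grow about this fast.

The proof combines Maurey's averaging with Sudakov's minoration and with Pisier's device for isolating the linear part of a function of a Gaussian vector \citep[Chapter 2]{pisier1989}. The closest geometric results that we know of are those of \citet{milman1987}, who control Gaussian widths through the volumes of projections of all dimensions. The hypothesis of Lemma \ref{lem-geometry} concerns a single scale, which is needed for \eqref{delta} and for Theorem \ref{thm-converse} below.

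\subsection{Inference on $\Psi_0$}

We can now state our main upper bound.

\begin{theorem}\label{thm-upper}
Let $\Theta$ be any convex class of functions from $\mathcal A$ to $[-1,1]$, and let $\alpha\in(0,1)$. Suppose that Assumptions A1--A3, B1 and B2 hold and that $\bar\theta_0\in\bar\Theta$. Then, with probability at least $1-\alpha$, the estimator $V_n$ of Section 4.1 and $\Psi_n:=\max(V_n,0)^{1/2}$ satisfy
\begin{align}
|V_n-\Psi_0^2|&\le C\left\{\Psi_0\,(n^{-1/2}+\beta_n)+\Delta_n(\Theta)+\beta_n^2\right\},\label{var-bound}\\
|\Psi_n-\Psi_0|&\le r_n:=C\left\{\Delta_n(\Theta)^{1/2}+\beta_n\right\}.\label{sd-bound}
\end{align}
The constant $C$ depends only on $\alpha$, $g_{\min}$ and $g_{\max}$.
\end{theorem}

The bounds hold uniformly at, near and away from the null. The nuisance estimators do not affect the rate in \eqref{sd-bound} as long as $\beta_n=O(\Delta_n^{1/2})$. The proof uses only the two moment properties in Lemma \ref{lem-linear}, so it applies equally to squared norms in the white noise model and in models of uniformly bounded densities.

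\begin{corollary}\label{cor-inference}
Under the conditions of Theorem \ref{thm-upper}, with $\beta_n$ known, the following hold.
\begin{enumerate}
\item The test that rejects $\bar\theta_0=\bar\theta^*$ when $\Psi_n>r_n$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\Psi_0>2r_n$.
\item The interval $[\Psi_n-r_n,\Psi_n+r_n]$ covers $\Psi_0$ with probability at least $1-\alpha$.
\item Let $\theta^*$ be any $[-1,1]$-valued estimator of $\theta_0$ computed from a separate sample. With probability at least $1-\alpha$, the $L_2(\lambda)$ ball with center $\bar\theta^*$ and radius $\Psi_n+r_n$ contains $\bar\theta_0$ and has radius at most $\|\bar\theta^*-\bar\theta_0\|+2r_n$.
\end{enumerate}
\end{corollary}

The third statement extends the confidence balls of \citet{robins2006} from linear approximation schemes to all bounded convex classes. When $p<2$ and $\beta_n$ is negligible, the radius follows the actual error of the estimator down to a level polynomially smaller than $n^{-1/(2+p)}$.

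\section{Implementation}

\subsection{Construction of $\mathcal H$ and Calculation of $V_n$}

Choose $\varepsilon$ attaining the infimum in \eqref{delta} within a factor of two. Put $M=H(\varepsilon)$, $L=\log(e/\varepsilon)$ and
\[
\delta=C_0L\left\{\varepsilon^2+\varepsilon(M/n)^{1/2}\right\}^{1/2}.
\]
Apply Lemma \ref{lem-geometry} to $\bar\Theta$ in the Hilbert space of functions with $\lambda$-mean zero, and let $e_1,\dots,e_D$ be an orthonormal basis of $\mathcal E$. Let $\mathcal Z\subset\mathcal E^\perp$ be the centers of a smallest cover of $\Pi^\perp(\bar\Theta-\bar\theta^*)$ by balls of radius $\delta$. Since $\delta^4\ge C_0L^4M\varepsilon^2/n$, we have $\log|\mathcal Z|\le n\delta^2$. Our class of contrasts is
\[
\mathcal H=\left\{\frac{z-z'}{\|z-z'\|}:z,z'\in\mathcal Z,\ z\ne z'\right\}.
\]

Form three disjoint folds of size $n'=\lfloor n/3\rfloor$. Let $\psi_{n,j}(h)$ be the average of $\phi(O_i;h)-\ip{\theta^*}{h}$ over fold $j$. Put $B=\lceil8\log(2|\mathcal Z|^2/\alpha)\rceil$, and set $V_n=0$ if $B>n'$. Otherwise, form $B$ disjoint blocks of size $\lfloor n'/B\rfloor$ within the first fold, and let $\tilde\psi_n(h)$ be a median of the block averages of $\phi(O_i;h)-\ip{\theta^*}{h}$. The pilot estimator minimizes a supremum statistic:
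\[
z_n\in\mathop{\mathrm{arg\,min}}_{z\in\mathcal Z}\ \max_{h\in\mathcal H}\big|\tilde\psi_n(h)-\ip{z}{h}\big|,
\]
where an empty maximum is zero. This is a minimum distance estimator in the style of \citet{yatracos1985}, with medians of means in place of averages \citep[see][]{lugosi2019}. Finally, set
\begin{equation}\label{estimator}
V_n=\sum_{d=1}^D\psi_{n,2}(e_d)\,\psi_{n,3}(e_d)+2\psi_{n,2}(z_n)-\|z_n\|^2.
\end{equation}
The sum is the usual quadratic estimator of the squared norm on $\mathcal E$. The other two terms form a one-step estimator of the squared norm on $\mathcal E^\perp$.

\subsection{Selection of $\Theta$}

To test the flat null, one need not commit to a single class. For instance, one can use many radii or many orders of smoothness at once.

\begin{corollary}\label{cor-adapt}
Suppose that Assumptions A1--A3, B1 and B2 hold, with $\beta_n$ known. Let $\Theta_1,\dots,\Theta_J$ be convex classes of functions from $\mathcal A$ to $[-1,1]$ that contain zero. Put $n_J=\lfloor n/\lceil8\log(J/\alpha)\rceil\rfloor$, and suppose that $n_J\ge3$. There is a level $\alpha$ test of the flat null whose power is at least $1-\alpha$ whenever, for some $j$,
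\[
\bar\theta_0\in\bar\Theta_j\qquad\text{and}\qquad\|\bar\theta_0\|>C\big\{\Delta_{n_J}(\Theta_j)^{1/2}+\beta_n\big\}.
\]
Here $C$ depends only on $g_{\min}$ and $g_{\max}$.
\end{corollary}

\section{Optimality}

\subsection{Setting}

We study optimality in a randomized trial without covariates, in which $A\sim\lambda$, $Y\in\{-1,1\}$ and $E[Y\mid A]=\theta(A)$. Theorem \ref{thm-upper} applies with $Q_n=0$, $g_n=1$ and $\beta_n=0$. Lower bounds for this trial also hold in any observational model that contains it.

We call a class of functions from $\mathcal A$ to $[-1,1]$ \textit{balanced} if it is convex, is symmetric about zero, and consists of functions with $\lambda$-mean zero. Let $\rho_n(\Theta)$ be the infimum of those $\rho$ for which some test of $\theta=0$ against $\{\theta\in\Theta:\|\theta\|\ge\rho\}$ has both error probabilities at most $1/20$. Let $s_n(\Theta)$ be the infimum of those $s$ for which some estimator is within $s$ of $\|\theta\|$ with probability at least $19/20$ under every $\theta\in\Theta$. Thresholding an estimator gives a test, so $\rho_n\le2s_n$. We define the exponents
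\[
p(\Theta)=\limsup_{\varepsilon\downarrow0}\frac{\log H(\varepsilon)}{\log(1/\varepsilon)},\quad
\gt(\Theta)=\liminf_{n\to\infty}\frac{\log(1/\rho_n)}{\log n},\quad
\gs(\Theta)=\liminf_{n\to\infty}\frac{\log(1/s_n)}{\log n}.
\]

\subsection{Results}

The first converse says that the existence of a good test, of any form, forces a balanced class to have small entropy. Theorem \ref{thm-upper} then supplies an estimator of the variance.

\begin{theorem}\label{thm-converse}
Let $\Theta$ be balanced, and suppose that $\rho>\rho_n(\Theta)$ and $\rho\ge n^{-1/2}$. Then
\[
H(16\rho)\le Cn^2\rho^4\log n\qquad\text{and}\qquad\Delta_n(\Theta)\le Cn^{1/2}\rho^3(\log n)^{5/2}.
\]
\end{theorem}

The first inequality is a counterpart of the lower bound of \citet{jia2025} that needs no coordinatewise symmetry. The next theorem shows that Theorems \ref{thm-upper} and \ref{thm-converse}, together with $\rho_n\le2s_n$, give all the constraints on the three exponents.

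\begin{theorem}\label{thm-region}
Let $\lambda$ be uniform on $[0,1]$, and let $0<p<\infty$. There is a balanced class $\Theta$, not depending on $n$, with $p(\Theta)=p$, $\gt(\Theta)=\gamma_1$ and $\gs(\Theta)=\gamma_2$ if and only if
\[
\gamma_-(p)\le\gamma_2\le\gamma_1\le\gamma_+(p).
\]
\end{theorem}

The choice $\gamma_1=\gamma_2=\gamma_-(p)$ shows that the exponent in \eqref{poly} cannot be improved, even for testing. In the worst case over classes with a given entropy exponent, testing through the variance is therefore optimal. For an individual class it need not be. When $p\ge2$, the choice $\gamma_1=\gamma_+(p)$ and $\gamma_2=\gamma_-(p)$ gives a class that is as easy to test as a Sobolev ball, although its standard deviation has the same exponent as estimation of the whole function.

Over Sobolev balls, the variance becomes estimable at the rate $n^{-1/2}$ when the testing exponent reaches $1/4$ \citep{bickel1988}. The threshold that works for all balanced classes is larger.

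\begin{corollary}\label{cor-third}
If $\Theta$ is balanced and $\gt(\Theta)>1/3$, then in the trial the variance can be estimated with error $O_P(n^{-1/2})$, uniformly over $\Theta$. For every $\gamma\in(0,1/3)$, there is a balanced class on $[0,1]$ with $\gt(\Theta)=\gamma$ for which this is impossible.
\end{corollary}

Convexity cannot be dropped from Theorem \ref{thm-upper}. For every $p>0$ there is a nonconvex class with $H(\varepsilon)=O(\varepsilon^{-p})$ and $\gt\le1/(2+p)$, as we show at the end of the proof of Theorem \ref{thm-region}.

\section{Examples}

Theorem \ref{thm-upper} needs only an entropy bound, so it applies to classes for which no adapted basis is known. In the examples below, $\lambda$ is uniform on $[0,1]^k$, we take $\beta_n$ to be negligible, and we omit logarithmic factors. The rates are upper bounds, and we do not claim that they are sharp for these particular classes.

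The c\`adl\`ag functions with bounded sectional variation, which underlie the highly adaptive lasso, have entropy of order at most $\varepsilon^{-1}$ up to logarithms \citep{bibaut2019}. For any fixed number $k$ of exposures, flatness can thus be tested at the rate $n^{-3/8}$, and the variance can be estimated with error $\Psi_0n^{-1/2}+n^{-3/4}$. Estimating the function first gives $n^{-1/3}$ and $\Psi_0n^{-1/2}+n^{-2/3}$.

The bounded concave functions of $k$ exposures have entropy of order $\varepsilon^{-k/2}$ \citep{guntuboyina2013}. For $k\le3$, the distance from $\bar\theta_0$ to any centered candidate can thus be estimated at the rate $n^{-(8-k)/16}$, compared with $n^{-2/(4+k)}$ for the function itself.

\section{Conclusion}

Metric entropy does not determine the rate for testing flatness or for estimating the variance. For balanced classes, it confines the two exponents to an explicit triangle, and every point of the triangle occurs. For all bounded convex classes with entropy exponent $p\in(0,2)$, both problems can be solved polynomially faster than the entropy rate for the whole function, provided that the nuisance bias is small enough.

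The results have several limitations. The subspace $\mathcal E$ and the set $\mathcal Z$ are built from covers of exponential size, so we do not claim that the estimator can be computed efficiently. We have not tried to optimize the constants or the logarithmic factors. The reference distribution $\lambda$ must be known. Assumption B2 bounds the bias in $L_2$, and it is not implied by the $L_1$ product condition of \citet{hudson2023}. Finally, the results do not locate a given class within the triangle. A geometric quantity that does so would be of considerable interest.

\newpage
\section*{Appendix}

\subsection*{Proofs of theoretical results}

An $r$-net of a set $K$ means a subset of $K$ that is within distance $r$ of every point of $K$. A cover of $K$ by balls of radius $r$ yields a $2r$-net that is no larger. We use two published inequalities \citep[Theorems 7.4.1 and 9.1.1]{vershynin2018}.
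\begin{itemize}
\item \textit{Sudakov's minoration.} If $G$ is a standard Gaussian vector and $x_1,\dots,x_q$ are at mutual distances at least $r$, then $E\max_i\ip{G}{x_i}\ge cr\sqrt{\log q}$.
\item \textit{The matrix deviation inequality for the $\ell_1$ ball.} If $\Gamma$ is a $D\times q$ matrix of independent uniform signs and $q\ge2$, then
\begin{equation}\label{deviation}
E\sup_{\|u\|_1\le1}\left|D^{-1/2}\|\Gamma u\|_2-\|u\|_2\right|\le C\sqrt{(\log q)/D}.
\end{equation}
\end{itemize}

\medskip
\noindent\textbf{Proof of Lemma \ref{lem-linear}.}

Conditioning on $(W,A)$ and then integrating over $A$ gives
\[
E[\phi(O;h)]=\int h(a)\,E\left[\frac{g_0(a|W)}{g_n(a|W)}(Q_0-Q_n)(W,a)+Q_n(W,a)\right]d\lambda(a)=\ip{\theta_0+b_n}{h}.
\]
The first term of $\phi$ has second moment at most $4g_{\min}^{-2}E[h(A)^2]\le4g_{\max}g_{\min}^{-2}\|h\|^2$. The second term is at most $\|h\|$ in absolute value. Minkowski's inequality gives the variance bound. \hfill$\square$

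\medskip
\noindent\textbf{Proof of Lemma \ref{lem-geometry}.}

We begin with an elementary inequality. Let $G$ be a standard Gaussian vector, and let $y$ be a random vector on the same probability space that takes at most $e^M$ values. Then
\begin{equation}\label{info}
E\ip{G}{y}\le\big(2M\,E\|y\|^2\big)^{1/2}.
\end{equation}
To see this, let $\pi_u=P(y=u)>0$. Jensen's inequality gives $\exp\{tE[\ip{G}{u}\mid y=u]\}\le e^{t^2\|u\|^2/2}/\pi_u$ for all $t>0$. Hence $E[\ip{G}{u}\mid y=u]\le\|u\|\{2\log(1/\pi_u)\}^{1/2}$. Averaging over $u$, and using the Cauchy--Schwarz inequality and $\sum_u\pi_u\log(1/\pi_u)\le M$, proves \eqref{info}.

Most of the work lies in the following statement about one scale.

\smallskip
\noindent\textit{Claim. There is a universal constant $C_1$ with the following property. Let $K$ be convex, symmetric about zero, and contained in the ball of radius $\delta\le1$ about zero. Suppose that $\log N(K,\varepsilon)\le M$ and $\delta\ge C_1L\varepsilon$. Then there is a subspace $\mathcal F$ of the span of $K$, with $\dim\mathcal F\le18M$, such that the projection $K'$ of $K$ onto $\mathcal F^\perp$ satisfies $\log N(K',\delta/4)\le C_1L^4M\varepsilon^2/\delta^2$.}
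\smallskip

Let $\mathcal N$ be a $2\varepsilon$-net of $K$ with $|\mathcal N|\le e^M$. In Steps 1 to 4 we work in the span of $\mathcal N$, and $G$ is a standard Gaussian vector in that space. Put $m=\lceil8M\rceil$ and $\ell=\lceil\log_2(1/\varepsilon)\rceil$. We take $C_1\ge16$, so that $1\le\ell\le2L$. Fix integers $q\ge2$ and $k\ge1$, to be chosen in Step 5.

\smallskip
\textit{Step 1: a minimax problem.}
Let $\mathcal T$ be the set of symmetric matrices with $0\preceq T\preceq I$ and $\tr T\le m$. Let $\mathcal B$ be the convex hull of the matrices $E[x(G)G^\top]$, where $x$ ranges over the measurable maps into $\mathcal N$ that take at most $q$ values. We will show that for each $B\in\mathcal B$ there is an orthogonal projection $P$, with $I-P$ of rank at most $m$, such that
\begin{equation}\label{trace}
\tr(PB)\le\omega:=2\ell\left\{\sqrt{2M}\left(12\varepsilon+\frac{\delta}{\sqrt k}\right)+2\varepsilon\sqrt{2k\log q}\right\}.
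\end{equation}
The set $\mathcal T$ and the closure of $\mathcal B$ are convex and compact, and $\tr\{(I-T)B\}$ is affine in each argument. Given \eqref{trace}, the minimax theorem thus yields a single $T\in\mathcal T$ with $\tr\{(I-T)B\}\le\omega$ for all $B\in\mathcal B$. Letting $x(G)$ be a maximizer over $S$, we obtain
\begin{equation}\label{width}
E\max_{x\in S}\ip{G}{(I-T)x}\le\omega\qquad\text{for every nonempty }S\subset\mathcal N\text{ with }|S|\le q.
\end{equation}

To prove \eqref{trace}, fix $B\in\mathcal B$. We can write $B=E[x_\iota(G)G^\top]$, where $\iota$ is a random index with finitely many values, independent of $G$, and each map $x_\iota$ takes at most $q$ values in $\mathcal N$. Expand $E[x_\iota(G)\mid G]=\sum_{j\ge0}f_j(G)$ into its Hermite components of degree $j$. Then $f_1(G)=BG$ and $\sum_jE\|f_j(G)\|^2\le\delta^2$.

\smallskip
\textit{Step 2: isolating the linear part.}
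By Bernstein's inequality, every polynomial $f$ of degree at most $\ell$ satisfies $|f'(0)|\le2\ell\sup_{|t|\le1/2}|f(t)|$. The Hahn--Banach and Riesz theorems then give a signed measure on $[-1/2,1/2]$, of total variation at most $2\ell$, that represents $f\mapsto f'(0)$ on these polynomials. Hence there is a random pair $(t,\zeta)\in[-1/2,1/2]\times\{-1,0,1\}$ with
\[
E[\zeta t]=\frac1{2\ell},\qquad E[\zeta t^j]=0\quad\text{for }j=0\text{ and }2\le j\le\ell.
\]
For $i=1,\dots,k$, let $(t_i,\zeta_i)$, $\iota_i$ and $G_i$ be copies of $(t,\zeta)$, $\iota$ and $G$, all independent of each other and of $G$. Define
\[
X_i=\zeta_i\,x_{\iota_i}\Big(t_iG+\sqrt{1-t_i^2}\,G_i\Big),\qquad\bar X=\frac1k\sum_{i=1}^kX_i.
\]
Given $G$, the $X_i$ are independent and identically distributed. Put $\tilde B=B/(2\ell)$. By Mehler's formula, their conditional mean is
\[
\mu(G)=\sum_{j\ge0}E[\zeta t^j]f_j(G)=\tilde BG+R(G),
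\]
where $R$ has only components of degree greater than $\ell$. Therefore $E[R(G)G^\top]=0$ and $E\|R(G)\|^2\le4^{-\ell}\delta^2\le\varepsilon^2$. Since $K$ is convex and symmetric, both $\mu(G)$ and $\bar X$ lie in $K$.

\smallskip
\textit{Step 3: the linear part is nearly of rank $m$.}
If the span of $\mathcal N$ has dimension at most $m$, then \eqref{trace} holds with $P=0$. Otherwise, let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\tilde B$. Let $P$ project onto the orthogonal complement of its first $m$ left singular vectors. We show that the Hilbert--Schmidt norm of $P\tilde B$ satisfies
\begin{equation}\label{tail}
\|P\tilde B\|_{\HS}\le9\varepsilon.
\end{equation}
This is clear if $\sigma_m=0$, so suppose that $\sigma_m>0$. Let $y$ be a point of $\mathcal N$ nearest to $\mu(G)$. Then $E\|\tilde BG-y\|^2\le9\varepsilon^2$. For any matrix $\Gamma$, inequality \eqref{info} and the Cauchy--Schwarz inequality give
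\begin{align}
\tr(\Gamma\tilde B)&=E\ip{G}{\Gamma y}+E\ip{\Gamma^\top G}{\tilde BG-y}\nonumber\\
&\le\frac{\sqrt m}{2}\left(\|\Gamma\tilde B\|_{\HS}+3\varepsilon\|\Gamma\|_{\mathrm{op}}\right)+3\varepsilon\|\Gamma\|_{\HS},\label{gamma}
\end{align}
where we used $\sqrt{2M}\le\sqrt m/2$.

Write $\tilde B=\sum_i\sigma_iu_iv_i^\top$, and first take $\Gamma=\sum_{i\le m}(\sigma_m/\sigma_i)v_iu_i^\top$. Then $\Gamma\tilde B$ is $\sigma_m$ times a projection of rank $m$, and $\|\Gamma\|_{\mathrm{op}}\le1$ and $\|\Gamma\|_{\HS}\le\sqrt m$. So \eqref{gamma} gives $m\sigma_m\le m\sigma_m/2+4.5\,\varepsilon\sqrt m$, that is, $\sigma_m\le9\varepsilon/\sqrt m$.

Next take $\Gamma=\tilde B^\top P$, and write $z=\|P\tilde B\|_{\HS}$. Now $\tr(\Gamma\tilde B)=z^2$, $\|\Gamma\tilde B\|_{\HS}\le\sigma_mz$, $\|\Gamma\|_{\mathrm{op}}\le\sigma_m$ and $\|\Gamma\|_{\HS}=z$. So \eqref{gamma} gives $z^2\le7.5\,\varepsilon z+13.5\,\varepsilon^2$, which implies \eqref{tail}.

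\smallskip
\textit{Step 4: bounding the trace.}
By Step 2, $\tr(P\tilde B)=E\ip{G}{P\bar X}$. By conditional independence and \eqref{tail},
\[
E\|P\bar X\|^2\le E\|P\mu(G)\|^2+\delta^2/k\le(10\varepsilon)^2+\delta^2/k.
\]
Let $\bar y$ be a point of $\mathcal N$ nearest to $\bar X$, with ties broken by a fixed rule. Since $\|\bar X-\bar y\|\le2\varepsilon$, inequality \eqref{info} gives
\[
E\ip{G}{P\bar y}\le\sqrt{2M}\,\big(12\varepsilon+\delta/\sqrt k\big).
\]
The variables $(\iota_i,\zeta_i)_{i\le k}$ are independent of $G$. Given these variables, $\bar X$ takes at most $q^k$ values, and so does $\bar X-\bar y$. Applying \eqref{info} conditionally gives
\[
E\ip{G}{P(\bar X-\bar y)}\le2\varepsilon\sqrt{2k\log q}.
\]
Adding the two bounds and multiplying by $2\ell$ proves \eqref{trace}.

\smallskip
\textit{Step 5: proof of the claim.}
Choose
\[
q=\big\lfloor\exp(C_1L^4M\varepsilon^2/\delta^2)\big\rfloor+1,\qquad k=\big\lfloor\{c_1\delta/(L\varepsilon)\}^2\big\rfloor,
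\]
where $c_1$ is a small universal constant and $C_1\ge1/c_1$. Then $k\ge1$ and $k\ge\{c_1\delta/(L\varepsilon)\}^2/2$. Let $T$ be as in \eqref{width}, and let $\mathcal F$ be spanned by its eigenvectors with eigenvalues greater than $1/2$. Then $\dim\mathcal F\le2m\le18M$. For $x$ in the span of $\mathcal N$, the norm $\|(I-T)x\|$ is at least half the norm of the projection of $x$ onto $\mathcal F^\perp$.

Suppose that $q$ points of $\mathcal N$ had projections onto $\mathcal F^\perp$ at mutual distances at least $\delta/8$. Sudakov's minoration and \eqref{width} would give
\[
c\,\delta\sqrt{\log q}\le\omega\le Cc_1^{-1}L^2\varepsilon\sqrt M+Cc_1\delta\sqrt{\log q}.
\]
Fix $c_1\le1$ so small that the last term is at most half the left side. Then $\log q\le C'L^4M\varepsilon^2/\delta^2$, where $C'$ does not depend on $C_1$. For $C_1\ge C'$ this contradicts the choice of $q$. So the projection of $\mathcal N$ is covered by at most $q-1$ balls of radius $\delta/8$. Since $2\varepsilon\le\delta/8$, the claim follows.

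\smallskip
\textit{Step 6: iteration over scales.}
First let the set $K$ of the lemma be symmetric. Put $\delta_j=2^{-j}$. We construct increasing subspaces $\mathcal E_j$ such that the projection $K_j$ of $K$ onto $\mathcal E_j^\perp$ has a $\delta_j$-net of size $N_j$. We start from $\mathcal E_0=\{0\}$ and $N_0=1$.

Suppose that $\delta_{j+1}\ge C_1L\varepsilon$. Projections do not increase covering numbers, so the claim applies to $K_j^\circ=\{x\in K_j:\|x\|\le\delta_{j+1}\}$ with $\delta=\delta_{j+1}$. It gives a subspace $\mathcal F\subset\mathcal E_j^\perp$, and we put $\mathcal E_{j+1}=\mathcal E_j\oplus\mathcal F$. If $x,z\in K_j$ and $\|x-z\|\le\delta_j$, then $x\in z+2K_j^\circ$. Thus $K_j$ is covered by $N_j$ translates of $2K_j^\circ$. After projection, the claim covers each translate by balls of radius $\delta_{j+1}/2$. Hence $K_{j+1}$ has a $\delta_{j+1}$-net with
\[
\log N_{j+1}\le\log N_j+C_1L^4M\varepsilon^2/\delta_{j+1}^2.
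\]

The construction stops after at most $2L$ steps. Let $\mathcal E$ be the last subspace, so that $\dim\mathcal E\le36ML$. Summing the geometric series gives $\log N(\Pi^\perp K,\delta_j)\le2C_1L^4M\varepsilon^2/\delta_j^2$ whenever $\delta_j\ge C_1L\varepsilon$. Rounding $\delta$ down to a power of two proves the lemma for symmetric $K$, the case $\delta\ge1$ being trivial.

For general convex $K$, the set $\tilde K=(K-K)/2$ is symmetric, is convex, lies in the unit ball, and satisfies $\log N(\tilde K,\varepsilon)\le2M$. Since $K$ lies in a translate of $2\tilde K$, the lemma follows after enlarging $C_0$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm-upper}.}

Put $x=\bar\theta_0-\bar\theta^*$. We use only the following facts. The class $\bar\Theta$ and the function $\bar\theta^*$ lie in the unit ball of a Hilbert space $\mathbb H$, in which the construction of Section 4.1 is carried out. Each observation gives a random linear functional on $\mathbb H$ whose value at $h$ has mean $\ip{x'}{h}$ and variance at most $v^2\|h\|^2$, where $\|x'-x\|\le\beta_n$. By Lemma \ref{lem-linear}, these facts hold with $x'=x+\bar b_n$. Constants in this proof may depend on $v$ and $\alpha$.

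Since $\varepsilon\ge n^{-1/2}$, we have $L\le C\log n$ and
\begin{equation}\label{sizes}
n^{-1}\le\delta^2\le C\Delta_n,\qquad\frac{\sqrt D}{n}\le\frac{C\sqrt{ML}}{n}\le C\delta^2,\qquad B\le Cn\delta^2.
\end{equation}
If $B>n'$, then $\Delta_n\ge c$, and \eqref{var-bound} holds because $\Psi_0\le2$. So assume that $B\le n'$.

Put $t=2v(2B/n')^{1/2}$, which is at most $C\delta$. Each block contains at least $n'/(2B)$ observations. For $h\in\mathcal H$, Chebyshev's inequality shows that a block average differs from $\ip{x'}{h}$ by more than $t$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. Since $|\mathcal H|e^{-B/8}\le\alpha/2$, the event
\[
\max_{h\in\mathcal H}|\tilde\psi_n(h)-\ip{x'}{h}|\le t
\]
has probability at least $1-\alpha/2$. We work on this event.

Choose $z_0\in\mathcal Z$ with $\|z_0-\Pi^\perp x\|\le\delta$. Because $\mathcal H\subset\mathcal E^\perp$, the criterion that defines $z_n$ is at most $t+\beta_n+\delta$ at $z_0$, and hence also at $z_n$. If $z_n\ne z_0$, evaluating the two criteria at $h=(z_n-z_0)/\|z_n-z_0\|$ gives $\|z_n-z_0\|\le2(t+\beta_n+\delta)$. In all cases,
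\begin{equation}\label{pilot}
\|z_n-\Pi^\perp x'\|\le C(\delta+\beta_n).
\end{equation}

Let $\Pi$ be the projection onto $\mathcal E$. The vectors $(\psi_{n,j}(e_d))_{d\le D}$ for $j=2,3$ are independent. Their mean is the coordinate vector of $\Pi x'$, and their covariance matrix is at most $(v^2/n')I$. Therefore the sum in \eqref{estimator} has
\begin{equation}\label{quadratic}
\text{mean }\ \|\Pi x'\|^2\qquad\text{and variance at most }\ \frac{2v^2\|\Pi x'\|^2}{n'}+\frac{v^4D}{n'^2}.
\end{equation}
Given the first fold, the other two terms of \eqref{estimator} have mean $\|\Pi^\perp x'\|^2-\|z_n-\Pi^\perp x'\|^2$ and variance at most $4v^2\|z_n\|^2/n'$. By Chebyshev's inequality, with conditional probability at least $1-\alpha/2$,
\[
\big|V_n-\|x'\|^2\big|\le\|z_n-\Pi^\perp x'\|^2+C\left(\frac{\|x'\|+\|z_n\|}{\sqrt n}+\frac{\sqrt D}{n}\right).
\]
We have $|\|x'\|^2-\Psi_0^2|\le2\Psi_0\beta_n+\beta_n^2$, and \eqref{pilot} gives $\|z_n\|\le\Psi_0+C(\delta+\beta_n)$. Together with \eqref{sizes} and \eqref{pilot}, these bounds prove \eqref{var-bound}.

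For \eqref{sd-bound}, put $r=\Delta_n^{1/2}+\beta_n$, so that $|V_n-\Psi_0^2|\le C(\Psi_0r+r^2)$. If $\Psi_0\ge r$, then $|\Psi_n-\Psi_0|\le|V_n-\Psi_0^2|/\Psi_0\le Cr$. If $\Psi_0<r$, then $|\Psi_n-\Psi_0|\le|V_n-\Psi_0^2|^{1/2}\le Cr$. \hfill$\square$

\medskip
\noindent\textbf{Proofs of Corollaries \ref{cor-inference} and \ref{cor-adapt}.}

Each part of Corollary \ref{cor-inference} follows directly from \eqref{sd-bound}, after conditioning on $\theta^*$ in the third part.

For Corollary \ref{cor-adapt}, form $\lceil8\log(J/\alpha)\rceil$ disjoint subsamples of size $n_J$. For each $j$, compute $\Psi_{n_J}$ on every subsample, using $\Theta_j$, $\theta^*=0$ and error probability $1/4$, and take a median. If $\bar\theta_0\in\bar\Theta_j$, Hoeffding's inequality shows that this median satisfies \eqref{sd-bound}, with $\Delta_{n_J}(\Theta_j)$ in place of $\Delta_n(\Theta)$, except with probability at most $\alpha/J$. Reject when some median exceeds its error bound. Under the null, $\bar\theta_0=0$ lies in every $\bar\Theta_j$, so a union bound gives the level. The power statement follows from the bound for a single $j$. \hfill$\square$

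\medskip
\noindent\textbf{Proof of Theorem \ref{thm-converse}.}

Let $P_\theta$ be the law of the $n$ observations in the trial. Its likelihood ratio with respect to the law $P_0$ at $\theta=0$ is $\Lambda_\theta=\prod_i\{1+Y_i\theta(A_i)\}$. Since $|\theta|,|\theta'|\le1$,
\begin{equation}\label{overlap}
E_0[\Lambda_\theta\Lambda_{\theta'}]=(1+\ip{\theta}{\theta'})^n\le e^{n\ip{\theta}{\theta'}}.
\end{equation}
We apply the second moment method of \citet{ingster1993} to a prior obtained by posterior resampling.

Let $\theta_1,\dots,\theta_q\in\Theta$ have norms at most $8\rho$ and mutual distances at least $2\rho$. We show that
\begin{equation}\label{local}
\log q\le M_0:=4096\,n^2\rho^4.
\end{equation}
As $n\rho^2\ge1$, we may assume that $q\ge16$. Put $\tau^2=128\rho^2/\log q$. Let $\iota$ be uniform on $\{1,\dots,q\}$, let $G$ be an independent standard Gaussian vector in the span of the $\theta_i$, and put $S=\theta_\iota+\tau G$. Given $S$, draw $\iota'$ from the conditional law of $\iota$, independently of $\iota$. The mutual information between $\iota$ and $S$ is at most $(8\rho)^2/(2\tau^2)=(\log q)/4$. Fano's inequality therefore gives $P(\iota'\ne\iota)\ge1/2$.

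The pair $(\iota',S)$ has the same law as $(\iota,S)$, so $G'=(S-\theta_{\iota'})/\tau$ is also standard Gaussian. Define
\[
X=\frac{\theta_\iota-\theta_{\iota'}}{2}=\frac{\tau(G'-G)}{2}.
\]
The first expression shows that $X\in\Theta$ and $\|X\|\le8\rho$, and that $\|X\|\ge\rho$ when $\iota'\ne\iota$. The second expression and the Cauchy--Schwarz inequality give $Ee^{\ip{h}{X}}\le e^{\tau^2\|h\|^2/2}$ for every $h$.

Let $\Lambda$ be the average of $\Lambda_X$ over the law of $X$ given $\iota'\ne\iota$, and let $X'$ be an independent copy of $X$. By \eqref{overlap},
\[
E_0[\Lambda^2]\le4Ee^{n\ip{X}{X'}}\le4e^{32n^2\tau^2\rho^2}=4e^{M_0/\log q}.
\]
Since $\rho>\rho_n(\Theta)$, there is a test $\varphi$ with $E_0[\varphi]\le1/20$ and $E_0[\varphi\Lambda]\ge19/20$. The Cauchy--Schwarz inequality then gives $E_0[\Lambda^2]\ge18$. As $18/4>e$, this proves \eqref{local}.

By taking a maximal separated set, we see that $\{\theta\in\Theta:\|\theta\|\le8\rho\}$ is covered by $e^{M_0}$ balls of radius $2\rho$. Since $\Theta$ is convex and contains zero, scaling shows that for $r\ge16\rho$ the set $\Theta_r=\{\theta\in\Theta:\|\theta\|\le r/2\}$ is covered by $e^{M_0}$ balls of radius $r/8$. The points of $\Theta$ within distance $r$ of a given $z\in\Theta$ lie in $z+2\Theta_r$. Hence any $r$-net of $\Theta$ with $r\ge16\rho$ can be replaced by an $(r/2)$-net that is larger by a factor of at most $e^{M_0}$. Starting from the $1$-net $\{0\}$, we reach a radius below $16\rho$ in at most $\log_2n$ steps. This proves the bound on $H(16\rho)$. The bound on $\Delta_n$ follows by taking $\varepsilon=\min(16\rho,1)$ in \eqref{delta} and using $\rho^2\le n^{1/2}\rho^3$. \hfill$\square$

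\medskip
\noindent\textbf{Proof of Theorem \ref{thm-region}.}

\textit{Step 1: necessity.}
The inequality $\gs\le\gt$ follows from $\rho_n\le2s_n$. Theorem \ref{thm-upper} and \eqref{poly} give $\gs\ge\gamma_-(p')$ for all $p'>p$, and so $\gs\ge\gamma_-(p)$.

Suppose that $\gt>\gamma_+(p)$. Choose $\gamma$ with $\gamma_+(p)<\gamma<\min(\gt,1/2)$. For all large $n$, Theorem \ref{thm-converse} applies with $\rho=n^{-\gamma}$ and gives $H(16n^{-\gamma})\le Cn^{2-4\gamma}\log n$. Since $H$ is monotone, this implies $p\le2/\gamma-4$, which contradicts $\gamma>\gamma_+(p)$.

\smallskip
The rest of the proof constructs the classes, and constants may now depend on the exponents involved. The binary digits of $A$ provide a uniform variable $U$ on $[0,1]$ and three infinite sequences of uniform signs, all mutually independent. Let $\xi_1,\xi_2,\dots$ be one of these sequences. Functions of the form $f(U)\xi_m$ have mean zero, and two such functions are orthogonal when they use different sign variables.

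\smallskip
\textit{Step 2: a building block.}
We construct functions whose restriction to $\{U<1/2\}$ reveals the presence of a signal, but does not reveal whether the signal extends to $\{U\ge1/2\}$. Fix $\gamma\in(0,1/2)$ and an integer $m\ge1$, and put
\[
n=2^m,\quad\tau=n^{-\gamma},\quad\eta=n\tau^2,\quad J=\lceil2\log_2\eta\rceil\le2m,\quad q=\lceil10^4e^\eta\rceil.
\]
Divide $[0,1/2)$ into equal intervals $I_0,\dots,I_J$, and let $I_{J+1}=[1/2,1]$. Divide each $I_j$ into $2^j$ equal cells. Let $f_1,\dots,f_{2q}$ be independent random functions, each equal to an independent uniform sign on each cell. For $i\le q$, define
\[
x_i^{\mathrm{full}}=\tau f_i(U)\xi_m,\qquad x_i^{\mathrm{left}}=\tau f_{q+i}(U)\xi_m1\{U<\tfrac12\},\qquad x_i^{\mathrm{right}}=x_i^{\mathrm{full}}1\{U\ge\tfrac12\}.
\]
Their norms are $\tau$, $\tau/\sqrt2$ and $\tau/\sqrt2$, respectively.

For each of the three types, let $\hat P^{\mathrm{type}}$ be the average of the laws $P_x$ over its $q$ functions, and let $P^{\mathrm{type}}$ be the expectation of this average over the random signs. We use the soft covering argument of information theory \citep{han1993}. By \eqref{overlap}, $E_0[\Lambda_x^2]\le e^\eta$ for each function $x$ above. Independence and the Cauchy--Schwarz inequality then bound the expected total variation distance:
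\[
E\,\mathrm{TV}(\hat P^{\mathrm{type}},P^{\mathrm{type}})\le\tfrac12(e^\eta/q)^{1/2}\le1/200.
\]
By Markov's inequality, the three distances sum to at most $0.15$ with probability at least $0.9$.

The inner product of two independent functions of the third type is $\tau^22^{-(J+2)}$ times a sum of $2^{J+1}$ independent signs. So \eqref{overlap} gives $\chi^2(P^{\mathrm{right}},P_0)\le\exp(\eta^2/2^{J+4})-1\le e^{1/16}-1$, and hence $\mathrm{TV}(P^{\mathrm{right}},P_0)\le0.13$. Given the exposures, the outcomes with $U<1/2$ are independent of those with $U\ge1/2$ under each of $P^{\mathrm{full}}$, $P^{\mathrm{left}}$, $P^{\mathrm{right}}$ and $P_0$. The first group has the same law under $P^{\mathrm{full}}$ and $P^{\mathrm{left}}$, and the same law under $P^{\mathrm{right}}$ and $P_0$. The second group has the same law under $P^{\mathrm{full}}$ and $P^{\mathrm{right}}$, and the same law under $P^{\mathrm{left}}$ and $P_0$. It follows that $\mathrm{TV}(P^{\mathrm{full}},P^{\mathrm{left}})=\mathrm{TV}(P^{\mathrm{right}},P_0)$. Thus, with probability at least $0.9$,
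\begin{equation}\label{close}
\mathrm{TV}(\hat P^{\mathrm{full}},\hat P^{\mathrm{left}})\le0.3\qquad\text{and}\qquad\mathrm{TV}(\hat P^{\mathrm{right}},P_0)\le0.3.
\end{equation}

For $u\in\mathbb R^{2q}$, let $|u|_j$ be the root mean square of $\sum_iu_if_i$ on $I_j$. Apply \eqref{deviation} to each of the $J+2$ intervals, and use Markov's inequality and a union bound. With probability at least $0.9$,
\begin{equation}\label{isometry}
\sup_{\|u\|_1\le1}\big||u|_j-\|u\|_2\big|\le Cm\sqrt{\eta/2^j}\qquad\text{for }0\le j\le J+1.
\end{equation}
We fix a realization for which both \eqref{close} and \eqref{isometry} hold.

Let $K_m$ be the set of functions $\theta=\sum_{i\le q}(u_ix_i^{\mathrm{full}}+u_{q+i}x_i^{\mathrm{left}})$ with $\|u\|_1\le1$. For $j\ge1$, let $\Pi_{m,j}$ project onto the span of the functions $\xi_m1\{U\in\mathcal I\}$, where $\mathcal I$ is a cell of some $I_{j'}$ with $j'\le j$. This projection has rank less than $2^{j+1}$, and it fixes $K_m$ when $j>J$.

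Let $j\le J$. Since $I_j$ has length $1/(2J+2)$, we have $\tau|u|_j\le(2J+2)^{1/2}\|\Pi_{m,j}\theta\|$. For $j'>j$, two applications of \eqref{isometry} show that the root mean square of $\theta$ on $I_{j'}$ is at most
\[
\tau\|u\|_2+Cm\tau\sqrt{\eta/2^j}\le\tau|u|_j+2Cm\tau\sqrt{\eta/2^j}.
\]
For $j'=J+1$, the first application is to $u$ with its last $q$ coordinates set to zero, which does not increase its norms. As also $\|\theta\|\le\tau$, we conclude that
\begin{equation}\label{block}
\|\theta\|\le Cm\left[\|\Pi_{m,j}\theta\|+\tau\min\Big\{1,\sqrt{\eta/2^j}\Big\}\right]\qquad\text{for }\theta\in K_m\text{ and }1\le j\le J.
\end{equation}

\smallskip
\textit{Step 3: three classes.}
Fix $r>0$, and carry out Step 2 for every $m$ with $\gamma=\gamma_-(r)$. For $1\le D\le2^J\le2\eta^2$, we have
\[
\tau\min\big\{1,\sqrt{\eta/D}\big\}\le CD^{-1/r}.
\]
Indeed, if $r\ge2$, then $\tau=\eta^{-1/r}$ and the minimum is at most $(\eta/D)^{1/r}$. If $r<2$, then $\eta=n^{r/4}$ and $\tau\sqrt{\eta/D}=D^{-1/r}(D/\eta^2)^{1/r-1/2}$. Hence \eqref{block} gives $\|\theta\|\le Cm(\|\Pi_{m,j}\theta\|+2^{-j/r})$ for all $\theta\in K_m$ and all $j\ge1$.

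The first class is $\Theta^{\mathrm I}(r)=\conv\bigcup_mK_m$, which is balanced. Each of its members is a sum of orthogonal components lying in the sets $K_m$. Put $m_j=\lceil j/(r\gamma)\rceil$ and $\Pi_j=\sum_{m\le m_j}\Pi_{m,j}$, a projection of rank at most $Cj2^j$. The components with $m>m_j$ sum to a function of norm at most $2^{-j/r}$. Adding the bounds for the other components gives
\begin{equation}\label{dominate}
\|\theta\|\le Cj^2\big(\|\Pi_j\theta\|+2^{-j/r}\big)\qquad\text{for }\theta\in\Theta^{\mathrm I}(r)\text{ and }j\ge1.
\end{equation}
By a volume bound, we can choose at most $\exp(Cj^22^j)$ members of $\Theta^{\mathrm I}(r)$ whose projections form a $2^{-j/r}$-net of $\Pi_j\Theta^{\mathrm I}(r)$. Applying \eqref{dominate} to half differences shows that they form a $Cj^22^{-j/r}$-net of the class. So the entropy exponent of $\Theta^{\mathrm I}(r)$ is at most $r$. At $n=2^m$, an estimator of $\|\theta\|$ with accuracy $\tau/7$ would distinguish the norms $\tau$ and $\tau/\sqrt2$ with both errors at most $1/20$. This contradicts \eqref{close}, so $\gs\{\Theta^{\mathrm I}(r)\}\le\gamma_-(r)$.

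The second class is $\Theta^{\mathrm{II}}(r)=\{\theta\,1\{U\ge1/2\}:\theta\in\Theta^{\mathrm I}(r)\}$. It is balanced, and its entropy exponent is at most $r$. It contains the functions $x_i^{\mathrm{right}}$, so \eqref{close} gives $\rho_n\ge\tau/\sqrt2$ at $n=2^m$. Thus $\gt\{\Theta^{\mathrm{II}}(r)\}\le\gamma_-(r)$.

The third class $\Theta^{\mathrm{III}}(r)$ is the convex hull of the functions $2^{-m/r}f(U)\xi_m$, where $m\ge1$, $|f|\le1$, and $f$ is constant on each of $2^m$ equal intervals. It is balanced. For every $j$, it lies within $2^{-j/r}$ of a subspace of dimension less than $2^{j+1}$. By the Varshamov--Gilbert bound, for large $j$ it also contains $\exp(c2^j)$ points at mutual distances at least $c2^{-j/r}$. Its entropy exponent is therefore exactly $r$.

\smallskip
\textit{Step 4: combining the classes.}
Let $\gamma_-(p)\le\gamma_2\le\gamma_1\le\gamma_+(p)$. The map $\gamma_-$ is a decreasing bijection from $(0,\infty)$ onto $(0,1/2)$. So there are $p_1,p_2\le p$ with $\gamma_-(p_1)=\gamma_1$ and $\gamma_-(p_2)=\gamma_2$. Using a different sequence of signs for each class, define
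\[
\Theta=\conv\left\{\Theta^{\mathrm I}(p_2)\cup\Theta^{\mathrm{II}}(p_1)\cup\Theta^{\mathrm{III}}(p)\right\}.
\]
This class is balanced. Each $\theta\in\Theta$ is an orthogonal sum $\theta^{\mathrm I}+\theta^{\mathrm{II}}+\theta^{\mathrm{III}}$, with one component in each of the three classes. Hence $p(\Theta)=p$. By inclusion, $\gs(\Theta)\le\gamma_2$ and $\gt(\Theta)\le\gamma_1$.

It remains to attain these exponents. For $h$ in the closed span of one of the three classes, $Yh(A)$ has variance at most $\|h\|^2$, and its mean is the inner product of $h$ with the corresponding component of $\theta$. The proof of Theorem \ref{thm-upper} therefore applies to each component separately. In addition, \eqref{quadratic} and the last paragraph of that proof show that the norm of a projection of $\theta$ of rank $D$ can be estimated with error $CD^{1/4}n^{-1/2}$. We obtain the following four estimators, each of which meets its error bound with probability at least $0.99$.
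\begin{enumerate}
\item[(a)] An estimator of $\|\theta^{\mathrm I}\|$ with error $n^{-\gamma_2+o(1)}$, by Theorem \ref{thm-upper}.
\item[(b)] An estimator of $\|\theta^{\mathrm{II}}\|$ with error $n^{-\gamma_1+o(1)}$, by Theorem \ref{thm-upper}.
\item[(c)] An estimator of $\|\theta^{\mathrm{III}}\|$ with error $C2^{j/4}n^{-1/2}+2^{-j/p}\le Cn^{-\gamma_+(p)}$, taking $2^j$ of order $n^{2p/(4+p)}$.
\item[(d)] An estimator of $\|\Pi_j\theta^{\mathrm I}\|$ with error $n^{-\gamma_+(p_2)+o(1)}$, taking $2^j$ of order $n^{2p_2/(4+p_2)}$.
\end{enumerate}
The Euclidean norm of the three estimates (a), (b) and (c) estimates $\|\theta\|$ with error $n^{-\gamma_2+o(1)}$. Thus $\gs(\Theta)=\gamma_2$.

For testing, reject when any of (b), (c) and (d) exceeds its error bound. The level is at most $0.03$. Suppose that these three error bounds hold and the test does not reject. Then $\|\theta^{\mathrm{II}}\|$, $\|\theta^{\mathrm{III}}\|$ and $\|\Pi_j\theta^{\mathrm I}\|$ are each at most twice the corresponding bound. Since $\gamma_+(p_2)\ge\gamma_+(p)\ge\gamma_1$, inequality \eqref{dominate} gives $\|\theta\|\le n^{-\gamma_1+o(1)}$. Larger alternatives are therefore rejected with probability at least $0.97$, and $\gt(\Theta)=\gamma_1$. \hfill$\square$

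\smallskip
For the nonconvex example mentioned in Section 5.2, carry out Step 2 with $\gamma=1/(2+p)$. Take the class consisting of zero and all the functions $x_i^{\mathrm{right}}$, for all $m$. Here $\eta=\tau^{-p}$, so at most $\exp(C\varepsilon^{-p})$ members have norm greater than $\varepsilon$, for $\varepsilon\le1$. Thus $H(\varepsilon)=O(\varepsilon^{-p})$, while \eqref{close} gives $\gt\le1/(2+p)$.

\medskip
\noindent\textbf{Proof of Corollary \ref{cor-third}.}

If $\gt>1/3$, then Theorem \ref{thm-converse} gives $\Delta_n=o(n^{-1/2})$, and \eqref{var-bound} proves the first statement. For the second, put $p=2/\gamma-4>2$, so that $\gamma_+(p)=\gamma$. Theorem \ref{thm-region} gives a balanced class with $\gt=\gamma$ and $\gs=1/(2+p)<1/4$. If its variance could be estimated with uniform error $O_P(n^{-1/2})$, taking square roots would give $\gs\ge1/4$, a contradiction. \hfill$\square$

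\end{document}
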